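\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Assmp}{Assumptions}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\trans}{^{\rm T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MVN}{\mathrm{MVN}}
\newcommand{\ba}{\mathbf a}\newcommand{\bc}{\mathbf c}\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bT}{\mathbf T}\newcommand{\bU}{\mathbf U}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
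\newcommand{\bone}{\mathbf 1}\newcommand{\bzero}{\mathbf 0}
\newcommand{\bmu}{\bm\mu}\newcommand{\bgamma}{\bm\gamma}\newcommand{\bGamma}{\bm\Gamma}
\newcommand{\bSigma}{\bm\Sigma}\newcommand{\bLambda}{\bm\Lambda}\newcommand{\bDelta}{\bm\Delta}
\newcommand{\cB}{\mathcal B}\newcommand{\cF}{\mathcal F}\newcommand{\cU}{\mathcal U}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of Posterior Consistency for\\[4pt]
Orthogonal Tucker Factorized Mixed Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Roy and Sarkar (2025) state that the posterior of their Tucker factorized mixed model recovers the mean images, even when the dimensions and ranks grow polynomially with the number of subjects. We give an elementary proof of consistency in four lemmas. A sign test, valid whatever the covariance under the alternative, removes all truncation of coefficients and variances, all covering of covariance matrices, and the passage through R\'enyi divergence. A dimension count gives the prior mass of the semi-orthogonal mode matrices. The outcome is a finite-sample bound. The statement as printed needs a correction, since we show that under its growth conditions it can fail for every prior. We prove it under explicit conditions on growth and on the smallest group size, both of a kind that the original argument uses without stating. For balanced groups, our condition without smoothness, and our condition with smoothness and bounded ranks, are sharp up to logarithmic factors.
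\end{abstract}

\noindent\underline{\bf Key Words}: Mixed models, Posterior consistency, Semi-orthogonal matrices, Sign test, Tensor factorization

\section{Introduction}

Longitudinal imaging studies record far more voxels than subjects. \citet{RS}, RS from here on, model such data by Tucker decompositions with random subject-specific cores and shared semi-orthogonal mode matrices. Let $\bmu^{(i)}$ be the marginal mean of the stacked images of subject $i$, and $\bmu_0^{(i)}$ its true value. The main theorem of RS asserts that, for every $\epsilon>0$,
\begin{equation}\label{eq:goal}
\E_0\,\Pi_N\Big(\frac1N\sum_{i=1}^N\|\bmu^{(i)}-\bmu_0^{(i)}\|^2>\epsilon\ \Big|\ \bY^{(1:N)}\Big)\to0\qquad\text{as }N\to\infty.
\end{equation}

\paragraph{Motivation.}
In fixed dimension with balanced groups, \eqref{eq:goal} can be read off from the weak consistency theory of \citet{Schwartz} once prior support is known. The difficulty lies in growing dimensions. There the unknown covariance causes most of the work in the existing proof, although \eqref{eq:goal} concerns only the mean.

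\paragraph{Existing Methods.}
The only proof we know is that of RS. It truncates all parameters to a sieve, cuts the sieve into polynomially small cells, and controls a likelihood ratio test on each cell by a second moment. It then converts R\'enyi consistency into consistency of the means. It uses ten lemmas, Theorem 6.39 of \citet{GV}, and two parts of the proof of Theorem 3.1 of \citet{Ning}. Closest in aim to our approach is \citet{Jeong}, who builds tests directly in the Euclidean metric for a Gaussian model with one unknown scalar variance. That construction still covers the variance parameter.

\paragraph{Our Proposed Approach.}
A normal vector falls in any half-space containing its mean with probability at least $1/2$, whatever its covariance. Counting subjects in half-spaces therefore tests the mean alone. Only the \emph{direction} of the error has to be discretized, and a net of constant radius is enough. One convexity inequality then combines this test with the prior mass near the truth.

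These tools have known origins. Half-space counts underlie the median of \citet{Tukey}; see \citet{CGR} for its analysis in high dimensions. Factor-by-factor nets appear in \citet{CP} and \citet{RSS}. The convexity inequality is a form of the entropy inequality \citep[Appendix 1]{KipnisLandim}, joined to the bound of \citet{Barron} on the marginal likelihood. The overall division into tests and prior mass is due to \citet{Schwartz}.

\paragraph{Key Contributions and Scope.}
(a) The consistency proof uses only Jensen's and Hoeffding's inequalities, the volume bound for nets, and the formula for the Kullback--Leibler divergence of two normal laws. (b) It quantifies the prior mass of the mode matrices. RS show that this mass is positive, which is not enough when the prior changes with $N$. (c) It gives a finite-sample bound for all groups at once.

We do not prove \eqref{eq:goal} under the printed assumptions alone, because that statement is false (Proposition~\ref{prop:false}). Corollary~\ref{cor:main} is the corrected statement.

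\paragraph{Outline of the Paper.}
Sections~\ref{sec:model} and \ref{sec:prior} recall the model and the prior. Section~\ref{sec:results} states the results, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Materials that follow.

\section{Longitudinal Multi-Group Tensor Factor Model}\label{sec:model}

We work in the asymptotic setting of RS, in which only the spatial modes grow. The number $d_g$ of groups, the common visit times $t_1,\dots,t_n$, and the group and temporal ranks are fixed. Group $h$ has $N_h$ subjects, and $N_*=\min_hN_h$. Images have size $d_1\times d_2\times d_3$. Put $d=\max(d_1,d_2,d_3)$ and $p=nd_1d_2d_3$.

There are nine mode matrices: $\bA_\alpha^{(s)}$, $s\in\{g,1,2,3\}$, for the baseline, and $\bA_\beta^{(s)}$, $s\in\{g,1,2,3,t\}$, for the change over time. Each has orthogonal columns. Let $r$ be the largest number of columns. Let $\ba_{\alpha,h}$ and $\ba_{\beta,h}$ be the $h$th rows of the group modes, and let $\bB$ be the $n\times d_t$ matrix of B-splines at the visit times. Define
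\[
\bLambda_h=\big[\,\bone_n\otimes\ba_{\alpha,h}\otimes\bA_\alpha^{(1)}\otimes\bA_\alpha^{(2)}\otimes\bA_\alpha^{(3)},\ \ (\bB\bA_\beta^{(t)})\otimes\ba_{\beta,h}\otimes\bA_\beta^{(1)}\otimes\bA_\beta^{(2)}\otimes\bA_\beta^{(3)}\,\big],
\]
a matrix with $R=O(r^3)$ columns. With the random cores integrated out, the subjects are independent, and in group $h$
\begin{equation}\label{eq:model}
\bY^{(i)}\sim\MVN(\bmu_h,\bSigma_h),\qquad \bmu_h=\bLambda_h\bc,\qquad \bSigma_h=\bLambda_h\,\mathrm{diag}(\bv)\,\bLambda_h\trans+\sigma^2\bI_p.
\end{equation}
Here $\bc$ stacks the two mean cores. The random effect variances are $v_z=\tau_\alpha^2\sigma_z^2$ in the first block and $v_z=\tau_\beta^2\sigma_z^2$ in the second. We write $\theta$ for the full parameter and $P_\theta$ for the law of all $N$ subjects. A subscript $0$ marks the truth, which may depend on $N$, as in RS.

\section{Prior Specification}\label{sec:prior}

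\paragraph{Mode Matrices.}
Given the numbers of bases, the mode matrices are independent. Each follows the cumulative subspace-constrained product-independent Gaussian (CSC-PING) prior of RS, with a basis matrix $\bG$, a covariance $\bQ$ and a fixed number $q$ of factors. Its columns are generated in turn as entrywise products
\[
\ba_\ell=(\bG\bgamma_{\ell,1})\odot\cdots\odot(\bG\bgamma_{\ell,q}).
\]
The vectors $\bgamma_{\ell,2},\dots,\bgamma_{\ell,q}$ are independent $\MVN(\bzero,\bQ)$. The vector $\bgamma_{\ell,1}$ is $\MVN(\bzero,\bQ)$ conditioned on the linear subspace where $\ba_\ell\perp\ba_1,\dots,\ba_{\ell-1}$. Thus the constraint acts on one factor given the others, as in the sampler of RS. Remark~\ref{rem:reading} treats another reading of their definition. Their theorem omits cumulative shrinkage, and so does ours.

For the group modes, $q=1$ and $\bG=\bQ=\bI$. For the temporal mode, $q=1$, $\bQ$ is positive definite, and the range of $\bG$ consists of the coefficient vectors of splines vanishing at $0$. For a spatial mode $s$, the matrix $\bG$ is $d_s\times m_s$, and Theorem~\ref{thm:main} uses only two properties, uniformly in $d_s$ and $m_s$.
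\begin{itemize}
\item[(P1)] The eigenvalues of $\bQ$ are bounded away from $0$ and $\infty$.
\item[(P2)] The rows of $\bG$ have bounded length, and the support of each column meets the supports of boundedly many others.
\end{itemize}
The graph-Laplacian prior of RS satisfies (P1), since Gershgorin's theorem puts the spectrum of $\bQ^{-1}$ in $[0.01,4]$. We read their bases as Gaussian bumps with spacing and bandwidth $d_s/m_s$, cut off at three bandwidths, with rows scaled so that $\bG\bQ\bG\trans$ has unit diagonal. These satisfy (P2), as do B-splines.

\paragraph{Numbers of Bases.}
The numbers $m_1,m_2,m_3,d_t$ are independent with Poisson-like priors. We need only that each admissible value $x\ge2$ has mass between $e^{-Cx\log x}$ and $Ce^{-x/C}$.

\paragraph{Core Tensors and Variance Parameters.}
Given $\sigma_\alpha^2$ and $\sigma_\beta^2$, the entries of $\bc$ are independent centered normals, with variance $\sigma_\alpha^2$ in the first block and $\sigma_\beta^2$ in the second. The parameters $\sigma_\alpha^2,\sigma_\beta^2,\tau_\alpha^2,\tau_\beta^2,\sigma_z^2,\sigma^2$ have independent inverse gamma priors with fixed hyper-parameters.

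\section{Large-sample Properties}\label{sec:results}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The constant $C$ may change from line to line. No constant, including those implied by $\lesssim$, depends on $N\ge3$ or on $\epsilon$.

\begin{Assmp}\label{assmp}
The truth has the form \eqref{eq:model}, with group and spatial modes that have nonzero orthogonal columns. In place of $\bB\bA_\beta^{(t)}$ it has the matrix $\bF$ of values, at the visit times, of functions vanishing at $0$. Moreover:
\begin{itemize}\setlength\itemsep{0pt}
\item[(1)] The true modes and their Gram matrices have bounded entries.
\item[(2)] The true spatial and temporal columns come from H\"older functions on $[0,1]$, of orders $\iota$ and $\iota'$ respectively.
\item[(3)] $\log d\lesssim\log N$.
\item[(4)] The ranks are known and do not exceed the corresponding dimensions.
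\item[(5)] $\|\bc_0\|_\infty$, $\|\bv_0\|_\infty$, $\sigma_0^2$ and $\sigma_0^{-2}$ are bounded.
\end{itemize}
\end{Assmp}

Parts (1)--(4) are the assumptions of RS. Part (5) is not in their list, but their eigenvalue and perturbation lemmas rely on it. We use smoothness only in Corollary~\ref{cor:main}(b).

Let $\bU_\alpha^{(s)}$ and $\bU_\beta^{(s)}$ be the true spatial modes with columns scaled to unit length. Call $(M,\rho)$, with $\rho\ge1/N$, an \emph{approximation pair} if for each $s\in\{1,2,3\}$ there is an $m_s\le M$ whose basis matrix $\bG$ has the following property. For both $\bU=\bU_\alpha^{(s)}$ and $\bU=\bU_\beta^{(s)}$, some $\bGamma$ and $\bgamma^\circ$ satisfy
\begin{equation}\label{eq:approx}
\|\bU-\bG\bGamma\|\le\rho,\qquad\|\bone-\bG\bgamma^\circ\|_\infty\le\rho,\qquad\|\bGamma\|^2\le M,\qquad\|\bgamma^\circ\|^2\le M.
\end{equation}
For the Gaussian bases, $(Cd,1/N)$ is always such a pair; see Section~\ref{sec:pfcor}. Given any approximation pair, put
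\[
K_N=(r^3+rM)\log N+Nr^5\rho^2.
\]
The first term counts parameters and the second measures bias. We state two lemmas on the prior and then the theorem.

\begin{Lem}[Small Balls for CSC-PING]\label{lem:ball}
Let $\bA$ be CSC-PING with at most $r$ columns, where $\bQ$ satisfies (P1). Let $\bG$ have $N^{O(1)}$ rows, all of bounded length, and at most $M\lesssim N$ columns. Let $\bU$, of the same size as $\bA$, have orthonormal columns and satisfy \eqref{eq:approx}; if $q=1$, no $\bgamma^\circ$ is needed. If $\rho\ge1/N$ and $r\rho$ is below a small constant, then for every $\lambda\in[1/N,1]$,
\[
\Pi\big(\|\bA/\lambda-\bU\|_F\le Cr\rho\big)\ge e^{-CrM\log N}.
\]
\end{Lem}

\begin{Lem}[Prior Mass]\label{lem:mass}
Under Assumptions~\ref{assmp}, if $K_N/N$ is below a small constant, there is a set $\cB$ of parameters with
$-\log\Pi(\cB)+\sup_{\theta\in\cB}\KL(P_0,P_\theta)\lesssim K_N$.
\end{Lem}

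\begin{Thm}\label{thm:main}
Under Assumptions~\ref{assmp}, for every approximation pair and every $\epsilon\in(0,1]$,
\[
\E_0\,\Pi_N\Big(\max_h\|\bmu_h-\bmu_{0,h}\|^2>\epsilon\ \Big|\ \bY^{(1:N)}\Big)\le\frac{C\,rK_N}{N_*\epsilon}.
\]
If $M\ge d$, the factor $r$ can be omitted.
\end{Thm}

To use smoothness, place voxel $j$ of axis $s$ at $(j-1/2)/d_s$. Suppose the columns of $\bU_\alpha^{(s)}$ and $\bU_\beta^{(s)}$ are grid values of functions of H\"older-$\iota$ norm at most $H_s$, and put $L=\max_sH_s\sqrt{d_s}$. Unit length forces $L\ge1$. Say that the bases have \emph{order $\iota$} if $m$ of them approximate any function of H\"older-$\iota$ norm at most $1$ to within $Cm^{-\iota}$ at all grid points, with coefficients bounded by $C$. RS invoke this approximation rate for their bases. The property is classical for B-splines of high enough degree \citep[Appendix E]{GV}, and \citet{SG} make an assumption of this type.

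\begin{Cor}\label{cor:main}
Under Assumptions~\ref{assmp}, conclusion \eqref{eq:goal} holds in each of the following cases.
\begin{itemize}\setlength\itemsep{0pt}
\item[(a)] The bases are the Gaussian ones, and $(r^3+rd)\log N=o(N_*)$.
\item[(b)] The bases have order $\iota$, $\max_sH_s\lesssim1$, $N_*\gtrsim N$, and $r^{7+6\iota}L^2=o\{(N/\log N)^{2\iota}\}$.
\end{itemize}
\end{Cor}

In fixed dimension, (a) asks only that $N_*/\log N\to\infty$. If the ranks are bounded and the columns are normalized samples of fixed H\"older functions, then $L\lesssim1$, and (b) allows every polynomial growth of $d$. Some growth condition is unavoidable.

\begin{Prop}\label{prop:false}
Fix $\iota>0$, any group sizes, and any sequence of priors. There are truths satisfying Assumptions~\ref{assmp}, with $\max_sH_s\lesssim1$, for which \eqref{eq:goal} fails. They can be chosen with either (i) all ranks equal to one and $L\lesssim N^\iota$, or (ii) $r=\lceil N^{1/3}\rceil$. If the H\"older norms need not be bounded in $N$, one may take $d=r$ in (ii).
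\end{Prop}

Thus for balanced groups, (a) is sharp up to a logarithmic factor, and so is (b) when the ranks are bounded. The argument of RS also needs such restrictions. Its covering bound requires $O(N/\log N)$ parameters. Its approximation step requires $d_1d_2d_3m^{-2\iota}$ to be small for some $m\lesssim N/\log N$. Its last step can fail when a group is very small (Remark~\ref{rem:small}).

\section{Discussion}\label{sec:disc}

\paragraph{Summary.}
The sign test needs a bound on the true covariance only. Other covariances enter the proof only near the truth, in Lemma~\ref{lem:mass}, so the heavy-tailed priors need no truncation. Theorem~\ref{thm:main} also gives a rate. In the setting of Corollary~\ref{cor:main}(a), the squared error of each group mean contracts at the rate $(r^3+rd)\log N/N_*$.

\paragraph{Limitations and Extensions.}
We do not settle \eqref{eq:goal} for groups smaller than Theorem~\ref{thm:main} allows, such as groups of size $O(\log N)$ in fixed dimension. The power of $r$ in Corollary~\ref{cor:main}(b) has not been optimized. We do not claim that the truncated Gaussian bases have order $\iota$; Theorem~\ref{thm:main} and Corollary~\ref{cor:main}(a) do not depend on this.

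\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proofs of Theoretical Results}

\subsection{Proofs of Lemmas \ref{lem:ball} and \ref{lem:mass}}

\begin{proof}[Proof of Lemma \ref{lem:ball}]
Let $\bgamma$ be $\MVN(\bzero,\bQ)$ conditioned on a subspace of dimension $j\le M$. By (P1), its density on that subspace is at least $C^{-j}e^{-C\|\bgamma\|^2}$. A ball of radius $\eta$ there contains a cube of side $\eta/\sqrt M$. So for any $\bgamma^*$ in the subspace with $\|\bgamma^*\|^2\le M$, and any $\eta\le1$ with $\log(1/\eta)\lesssim\log N$,
\begin{equation}\label{eq:gauss}
\Pi(\|\bgamma-\bgamma^*\|\le\eta)\ge e^{-CM\log N}.
\end{equation}

\emph{One column.} Let $S_\ell$ be the set of unit vectors $\bx$ with $x(\ell)\ge0$ and $x(j)=0$ for $j>\ell$. We claim that, whatever the earlier columns are, with conditional probability at least $e^{-CM\log N}$,
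\begin{equation}\label{eq:col}
\|\ba_\ell/\lambda-\bU\bx_\ell\|\le C\rho\quad\text{for some }\bx_\ell\in S_\ell.
\end{equation}
First require $\|\bgamma_{\ell,k}-\bgamma^\circ\|\le1/N$ for $k=2,\dots,q$. The product $\bw$ of these $q-1$ factors then satisfies $\|\bw-\bone\|_\infty\lesssim\rho$. Hence $\bX=\mathrm{diag}(\bw)\bG\bGamma$ satisfies $\|\bX-\bU\|\lesssim\rho$.

The conditions $\bX\bx\perp\ba_1,\dots,\ba_{\ell-1}$ are $\ell-1$ homogeneous linear equations in $x(1),\dots,x(\ell)$, so they have a solution $\bx_\ell\in S_\ell$. This means that $\lambda\bGamma\bx_\ell$ lies in the subspace on which $\bgamma_{\ell,1}$ is conditioned. Now require $\|\bgamma_{\ell,1}-\lambda\bGamma\bx_\ell\|\le\lambda/(N\sqrt D)$, where $D$ is the number of rows of $\bG$. Since $\|\bG\|\lesssim\sqrt D$, we get $\|\ba_\ell/\lambda-\bX\bx_\ell\|\lesssim1/N\le\rho$, and \eqref{eq:col} follows. Applying \eqref{eq:gauss} to each of the $q$ requirements proves the claim.

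\emph{All columns.} With probability at least $e^{-CrM\log N}$, \eqref{eq:col} holds for every $\ell$. The $\ba_\ell$ are orthogonal, so $|\bx_j\trans\bx_\ell|\lesssim\rho$ for $j\ne\ell$. Clearly $\bx_1=\be_1$, the first coordinate vector. For $\ell>1$, let $\bT$ and $\by$ consist of the first $\ell-1$ rows of $[\bx_1,\dots,\bx_{\ell-1}]$ and of $\bx_\ell$. The matrix $\bT$ is square, and $\bT\trans\bT$ has unit diagonal and off-diagonal entries $O(\rho)$. As $r\rho$ is small, the singular values of $\bT$ are at least $1/2$. The entries of $\bT\trans\by$ are the numbers $\bx_j\trans\bx_\ell$, so $\|\by\|\le2\|\bT\trans\by\|\lesssim\sqrt r\rho$. Therefore
\[
\|\bx_\ell-\be_\ell\|^2=2\{1-x_\ell(\ell)\}\le2\{1-x_\ell(\ell)^2\}=2\|\by\|^2\lesssim r\rho^2.
\]
Summing over $\ell$ and using \eqref{eq:col} gives $\|\bA/\lambda-\bU\|_F\lesssim r\rho$.
\end{proof}

The Kullback--Leibler divergences between two normal laws, taken in the two directions, add up to
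$\frac12\|\bSigma^{-1/2}(\bSigma'-\bSigma)\bSigma'^{-1/2}\|_F^2+\frac12(\bmu-\bmu')\trans(\bSigma^{-1}+\bSigma'^{-1})(\bmu-\bmu')$.
So when the eigenvalues of both covariances are bounded away from zero,
\begin{equation}\label{eq:KL}
\KL\{\MVN(\bmu,\bSigma),\MVN(\bmu',\bSigma')\}\lesssim\|\bmu-\bmu'\|^2+\|\bSigma-\bSigma'\|_F^2.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:mass}]
\emph{Normalizing the truth.} Fix $d_t$ so large that no B-spline is nonzero at two points of $\{0,t_1,\dots,t_n\}$, and at least as many B-splines as $\bF$ has columns vanish at all these points. Form $\bA'$ by giving row $k$ of $\bF$ to each B-spline that is nonzero at $t_k$, and a zero row to the others. B-splines sum to one, so $\bB\bA'=\bF$. Put $b=1+\|\bA'\|^2\lesssim1$, and insert $\{b\bI-(\bA')\trans\bA'\}^{1/2}$ in rows belonging to the vanishing B-splines. The result $\bA$ has $\bB\bA=\bF$ and $\bA\trans\bA=b\bI$, and its splines vanish at $0$. Take it as the true temporal mode.

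Now scale the columns of all nine true modes to unit length, absorbing the lengths in $\bc_0$ and $\bv_0$. By (1) and (5), the entries of $\bc_0$ and $\bv_0$ stay bounded. The group and temporal modes equal $\bG\bGamma$ exactly, with $\bGamma$ bounded. After multiplying $M$ by a constant, Lemma~\ref{lem:ball} applies to all nine modes, because small $K_N/N$ gives $M\lesssim N$ and small $r\rho$.

\emph{The set $\cB$.} Require the numbers of bases to be this $d_t$ and the $m_s$ of the approximation pair. Require the event of Lemma~\ref{lem:ball} for each mode, with $\lambda=1/N$ for the two group modes and $\lambda=1$ for the rest. Together these have probability at least $e^{-CrM\log N}$. Finally require, for all $z\le R$,
\[
c_z-Nc_{0,z}\in[0,1],\qquad v_z-N^2v_{0,z}\in[1,2],\qquad\sigma^2-\sigma_0^2\in[0,1/(Np)].
\]
The scaling by $N$ places $v_z$ in $[1,CN^2]$, where an inverse gamma density is at least $N^{-C}$. With probability at least $N^{-C}$, we have $\sigma_\alpha,\sigma_\beta\in[N,2N]$ and $\tau_\alpha^2,\tau_\beta^2\in[1/2,1]$. Given such values, the $2R+1$ displayed events are independent, and by (3) and (5) each has probability at least $N^{-C}$. Hence $-\log\Pi(\cB)\lesssim(r^3+rM)\log N$.

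\emph{The divergence.} Replacing $(\bLambda_h,\bc,\bv)$ by $(N\bLambda_h,\bc/N,\bv/N^2)$ does not change \eqref{eq:model}. On $\cB$, the entries of $\bc/N-\bc_0$ and $\bv/N^2-\bv_0$ are $O(\rho)$. Changing one Kronecker factor at a time gives $\|N\bLambda_h-\bLambda_{0,h}\|\lesssim r\rho$, and $\|\bLambda_{0,h}\|\lesssim1$. Thus $\|\bmu_h-\bmu_{0,h}\|\lesssim\sqrt R\,r\rho$. The low-rank parts of $\bSigma_h$ and $\bSigma_{0,h}$ differ by a matrix of rank at most $2R$ and norm $O(r\rho)$. So $\|\bSigma_h-\bSigma_{0,h}\|_F\lesssim\sqrt R\,r\rho$ as well. Both covariances dominate $\sigma_0^2\bI$, and \eqref{eq:KL} gives $\KL(P_0,P_\theta)\lesssim Nr^5\rho^2$.
\end{proof}

\subsection{Proof Outline of Theorem \ref{thm:main}}

Let $\cF=\{\theta:\max_h\|\bmu_h-\bmu_{0,h}\|^2>\epsilon\}$. Lemma~\ref{lem:test} finds an event $\Omega$ that is likely under the truth and exponentially unlikely under any $\theta\in\cF$ with not too many bases. Lemma~\ref{lem:bayes} turns $\Omega$ and the set $\cB$ of Lemma~\ref{lem:mass} into a bound on the posterior.

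\subsection{Proof Details of Theorem \ref{thm:main}}

We use two standard facts. By comparing volumes, the unit ball of a $k$-dimensional normed space contains a $1/8$-net of at most $17^k$ points. By the inequality of \citet{Hoeffding}, an average of $k$ independent indicators deviates from its mean by at least $\delta$, in a given direction, with probability at most $e^{-2k\delta^2}$.

\begin{Lem}[Sign Test]\label{lem:test}
There is a constant $\kappa>0$ such that, for all $\epsilon\in(0,1]$ and $m\in[1,\infty]$, some event $\Omega$ satisfies
\[
P_0(\Omega^c)\le\exp\big[C\{r^3+r\min(m,d)\}-\kappa N_*\epsilon\big],
\]
while $P_\theta(\Omega)\le e^{-\kappa N_*\epsilon}$ for every $\theta\in\cF$ with $m_1,m_2,m_3\le m$.
\end{Lem}

\begin{proof}
\emph{Directions.} Fix $m_1,m_2,m_3\le m$. Every column of a spatial mode is a linear combination of entrywise products of $q$ columns of $\bG$. By (P2), only $O(m_s)$ such products are nonzero. So the columns of $\bA_\alpha^{(s)}$, $\bA_\beta^{(s)}$ and their true values lie in a nonrandom space $V_s$ of dimension $O(m+r)$.

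Let $\bW_s$ hold an orthonormal basis of the span of these columns, padded with zero columns to width $4r$. Any nonzero $\bDelta=\bmu_h-\bmu_{0,h}$ can then be written as
\[
\bDelta/\|\bDelta\|=(\bI_n\otimes\bW_1\otimes\bW_2\otimes\bW_3)\,\bx,\qquad\bx\in\mathbb R^{64nr^3},\quad\|\bx\|=1.
\]
Each $\bW_s$ lies in the operator-norm unit ball of a space of dimension $4r\dim V_s$. Replace $\bW_1,\bW_2,\bW_3,\bx$ in turn by nearest points of $1/8$-nets of their unit balls. This gives a vector $\bu$ with $\|\bu\|\le1$ and $\|\bu-\bDelta/\|\bDelta\|\|\le1/2$. Hence
\begin{equation}\label{eq:dir}
\bu\trans\bDelta\ge\|\bDelta\|/2.
\end{equation}
Let $\cU$ collect all vectors built from these nets, over the at most $m^3$ triples $(m_1,m_2,m_3)$. If $m\ge d$, use instead $V_s=\mathbb R^{d_s}$ for all triples at once. In both cases $\log|\cU|\lesssim r^3+r\min(m,d)$.

\emph{Counts.} Let $f_{h,\bu}$ be the fraction of subjects in group $h$ with $\bu\trans(\bY^{(i)}-\bmu_{0,h})>\sqrt\epsilon/2$. Under $P_0$, the left side is a centered normal variable. Its variance is at most $\|\bSigma_{0,h}\|$, which is bounded by (1) and (5). So each subject is counted with probability at most $1/2-2a\sqrt\epsilon$, for a constant $a>0$. Put
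\[
\Omega=\{f_{h,\bu}\le1/2-a\sqrt\epsilon\ \text{ for all }h\text{ and all }\bu\in\cU\},\qquad\kappa=2a^2.
\]
Hoeffding's inequality gives $P_0(\Omega^c)\le d_g|\cU|e^{-\kappa N_*\epsilon}$.

For $\theta$ as in the statement, \eqref{eq:dir} gives $h$ and $\bu\in\cU$ with $\bu\trans(\bmu_h-\bmu_{0,h})>\sqrt\epsilon/2$. By symmetry of the normal law, each subject of group $h$ is then counted with $P_\theta$-probability at least $1/2$, whatever $\bSigma_h$ is. Hoeffding's inequality gives $P_\theta(\Omega)\le e^{-\kappa N_*\epsilon}$.
\end{proof}

\begin{Lem}[Posterior Bound]\label{lem:bayes}
For any event $\Omega$, any $\xi>0$ and any $\cB$ with $\Pi(\cB)>0$,
\[
\E_0\Pi_N(\cF\mid\bY^{(1:N)})\le P_0(\Omega^c)+\frac1\xi\Big[\log\Big\{1+e^\xi\!\int_\cF P_\theta(\Omega)\,d\Pi\Big\}-\log\Pi(\cB)+\sup_{\cB}\KL(P_0,P_\theta)\Big].
\]
\end{Lem}

\begin{proof}
Put $Z=\int(dP_\theta/dP_0)\,d\Pi$ and $X=1_\Omega\int_\cF(dP_\theta/dP_0)\,d\Pi$. Then $X/Z=1_\Omega\Pi_N(\cF\mid\bY^{(1:N)})$. By convexity, $e^{\xi y}\le1+e^\xi y$ for $y\in[0,1]$. Therefore
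\[
\xi X/Z\le\log(Z+e^\xi X)-\log Z.
\]
We have $\E_0Z=1$ and $\E_0X=\int_\cF P_\theta(\Omega)\,d\Pi$, so Jensen's inequality bounds $\E_0\log(Z+e^\xi X)$ by the first term in the bracket. Restricting the integral in $Z$ to $\cB$ and applying Jensen's inequality to $\Pi(\cdot\mid\cB)$ bounds $-\E_0\log Z$ by the other two terms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\nu=N_*\epsilon\le N$, and let $\delta>0$ be a small constant. We may assume $K_N\le\delta\nu$, since otherwise the bound is trivial. Then Lemma~\ref{lem:mass} applies.

Use Lemma~\ref{lem:test} with $m=\delta\nu/r\ge1$. Since $r^3+rm\le2\delta\nu$, a small enough $\delta$ gives $P_0(\Omega^c)\le e^{-\kappa\nu/2}\lesssim1/\nu$. Also
\[
\int_\cF P_\theta(\Omega)\,d\Pi\le e^{-\kappa\nu}+\Pi\big(\max_sm_s>m\big)\lesssim e^{-\xi},
\]
where $\xi$ is a small constant multiple of $\nu/r$. Lemmas~\ref{lem:mass} and \ref{lem:bayes} now give
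\[
\E_0\Pi_N(\cF\mid\bY^{(1:N)})\lesssim1/\nu+(1+K_N)/\xi\lesssim rK_N/\nu.
\]
If $M\ge d$, then $r^3+rd\le K_N\le\delta\nu$. The same argument then works with $m=\infty$ and $\xi=\kappa\nu$, which removes the factor $r$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}\label{sec:pfcor}

The average in \eqref{eq:goal} is at most $\max_h\|\bmu_h-\bmu_{0,h}\|^2$. It is thus enough to make the bound of Theorem~\ref{thm:main} tend to zero for each $\epsilon\le1$.

(a) Take $m_s=5d_s$, so that the bandwidth is $1/5$ of a voxel. Each grid point has a center within $1/5$ of it. The corresponding basis function vanishes at all other grid points. Its value at this one is bounded below, because a row has at most seven nonzero entries and $\|\bQ\|\lesssim1$. So $\bG$ contains a diagonal $d_s\times d_s$ submatrix with bounded inverse, and $(Cd,1/N)$ is an approximation pair. As $r^2\le N$ eventually, $K_N\lesssim(r^3+rd)\log N=o(N_*)$.

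(b) The growth condition allows integers $m$ with $(r^7L^2)^{1/(2\iota)}=o(m)$ and $r^3m\log N=o(N)$. Approximate each true column, and the constant $1$, with $m$ bases. Then $\|\bU-\bG\bGamma\|_F\lesssim\sqrt rLm^{-\iota}$ and $\|\bGamma\|_F^2\lesssim rm$. So $(Crm,\ C\sqrt rLm^{-\iota}+1/N)$ is an approximation pair. Eventually $\|\bU-\bG\bGamma\|<1$, so $\bG\bGamma$ has full column rank and $r\lesssim m$. Hence
\[
rK_N/N_*\lesssim r^3m\log N/N+r^7L^2m^{-2\iota}+r^6/N^2\to0.\tag*{$\square$}
\]

\begin{Rem}\label{rem:reading}
One display of RS describes a column as a constrained normal vector whose covariance is the $q$th entrywise power of $\bG\bQ\bG\trans$. Corollary~\ref{cor:main}(a) holds for that prior too. At $m_s=5d_s$, the correlation matrix $\bG\bQ\bG\trans$ has eigenvalues bounded away from $0$ and $\infty$, since $\bG$ also has at most two nonzero entries per column. By the Schur product theorem, its entrywise powers obey the same bounds. Lemma~\ref{lem:ball} then applies with one factor and the identity basis, and Lemma~\ref{lem:test} with $m=\infty$ does not involve the prior.
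\end{Rem}

\subsection{Proof of Proposition \ref{prop:false}}

This proof is separate from the consistency argument. It follows Assouad's hypercube method \citep[Chapter 2]{Tsybakov}.

Take $d_1=d_2=d_3=d$, a multiple of an integer $k$. Let $\phi$ be smooth, supported in $(0,1)$, and equal to $1$ on $[1/4,3/4]$. For $z\le k$, let $\bu_z$ be the vector of grid values of $x\mapsto\phi(kx-z+1)$, scaled to unit length. These vectors have disjoint supports, and the scale factor is of order $\sqrt{k/d}$. So $\bu_z$ comes from a function of H\"older norm $O(k^{\iota+1/2}/\sqrt d)$. For any signs $\omega_z$, the vector $k^{-1/2}\sum_z\omega_z\bu_z$ comes from a function of H\"older norm $O(k^\iota/\sqrt d)$.

Set all variances to $1$, and let each group mode be a single column of ones. Give the time-varying part rank one, temporal function $t\mapsto t$, and mean core zero. Spatial modes not specified below equal $d^{-1/2}\bone$. For $\omega\in\{-1,1\}^N$, define the baseline in one of two ways.
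\begin{itemize}\setlength\itemsep{0pt}
\item[(i)] Take $k=N$, $d=N\lceil N^{2\iota-1}\rceil$, $\bA_\alpha^{(1)}=N^{-1/2}\sum_z\omega_z\bu_z$, and mean core $n^{-1/2}$.
\item[(ii)] Take $k=\lceil N^{1/3}\rceil$, $d=k\lceil k^{2\iota}\rceil$, and $\bA_\alpha^{(s)}=[\bu_1,\dots,\bu_k]$ for $s=1,2,3$. Let $N$ entries of the mean core be $\omega_z/\sqrt{nN}$, and the rest zero. For the last assertion of the proposition, take $d=k$ instead.
\end{itemize}
These truths have the stated properties. In both cases all subjects have mean $\bmu_\omega=N^{-1/2}\sum_{z\le N}\omega_z\bw_z$, where the $\bw_z$ are orthonormal and do not depend on $\omega$.

Flipping one sign moves the mean by $2N^{-1/2}$, and the covariance by $O(N^{-1/2})$ in Frobenius norm. By \eqref{eq:KL}, the two laws of the whole sample have divergence at most a constant $C_0$. The two error probabilities of any test between laws $P$ and $P'$ sum to at least $\frac12e^{-\KL(P,P')}$ \citep[Lemma 2.6]{Tsybakov}. Put $\epsilon=e^{-C_0}/8$.

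Draw $\omega$ uniformly, then the data, then a parameter from the posterior. Estimate $\omega_z$ by the sign of $\bw_z\trans\bar\bmu$, where $\bar\bmu=N^{-1}\sum_i\bmu^{(i)}$. Each sign is wrong with probability at least $2\epsilon$. The fraction $W\in[0,1]$ of wrong signs therefore exceeds $\epsilon$ with probability at least $\epsilon$. Finally,
\[
\frac1N\sum_i\|\bmu^{(i)}-\bmu_\omega\|^2\ge\|\bar\bmu-\bmu_\omega\|^2\ge W.
\]
So for every $N$, some $\omega$ makes the left side of \eqref{eq:goal} at least $\epsilon$.\hfill$\square$

\begin{Rem}\label{rem:small}
In example (i), let the first group have one subject, and multiply its entry in the baseline group mode by $\sqrt N$. Only that subject's law changes. Its mean and its standard deviation in the direction $\bmu_\omega$ both become of order $\sqrt N$. The average R\'enyi divergence from the truth is then $O(\log N/N)$, while the average squared error tends to $1$. The last step of the proof in RS, which passes from the former to the latter, thus also needs a condition on group sizes.
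\end{Rem}

\end{document}
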